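# Sharp Residual Barriers for Feasible Paths in Monotone Semidefinite Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known trust-region-type method for semidefinite complementarity problems keeps its iterates positive semidefinite and decreases a residual. We measure the conflict between these two requirements for solvable problems with a monotone $L$-Lipschitz mapping, $L\ge1$. For matrices of order $n\ge3$, the best positive semidefinite path to a solution raises the natural residual by a worst-case factor of $\sqrt L$, up to an additive error of at most $3$. We determine the factor to the same accuracy when the path may leave the cone by a prescribed amount. For gradients of strongly convex functions and $n\ge2$, the factor for positive semidefinite paths has order $L^{1/4}$. An explicit strongly monotone affine problem of order two shows that the trust-region-type method can be trapped away from the solution.

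## 1. Introduction

Let $S^n$ be the space of real symmetric matrices of order $n$, with the trace inner product and the Frobenius norm. Let $[\cdot]_+$ be the projection onto the positive semidefinite cone $S^n_+$. Call a pair $(Z,W)$ *complementary* if $Z,W\succeq0$ and $\langle Z,W\rangle=0$; then $ZW=0$. Given $F:S^n\to S^n$, the semidefinite complementarity problem SDCP($F$) asks for an $X$ such that $(X,F(X))$ is complementary. The mapping $F$ is monotone if $\langle F(X)-F(Y),X-Y\rangle\ge m\|X-Y\|^2$ holds for all $X,Y$ with $m=0$, and strongly monotone if it holds with a modulus $m>0$.

The natural residual $r$ is defined by
$$N(X,Y):=X-[X-Y]_+,\qquad r(X):=\|N(X,F(X))\|.$$
By the Moreau decomposition,
$$R=N(X,Y)\iff (X-R,\,Y-R)\text{ is complementary}.\tag{1}$$
Another residual comes from the smoothed Fischer–Burmeister function
$$\Phi_\mu(X):=X+F(X)-\big(X^2+F(X)^2+2\mu^2I\big)^{1/2}.$$
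Bi, Pan and Chen [2] proved that the two residuals are equivalent. We use their result in the form
$$\tfrac12\,r(X)\le\|\Phi_0(X)\|\le4\,r(X).\tag{2}$$

For smooth monotone $F$, unconstrained stationary points of $\|\Phi_0\|^2$ are solutions [3, 4]. On the nonnegative orthant, results of this kind survive when the constraint $x\ge0$ is added [5, 6]. The trust-region-type method of [1] takes the corresponding step for matrices: it keeps $X^k\succeq0$ and accepts a step only if $\|\Phi_{\mu_k}\|$ decreases. Theorem 11 and Corollary 12 of [1] assert that its accumulation points are solutions.

We show that these assertions fail, and that allowing the residual to rise by a fixed factor does not repair them. Our main purpose is to find how large a rise must be allowed.

Let $X^0\succeq0$ have residual $r_0:=r(X^0)>0$, and let $\theta\ge0$. A continuous path is *$\theta$-feasible* if it stays within distance $\theta r_0$ of $S^n_+$. Define the *barrier*
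$$b_\theta(F,X^0):=\inf\,\max_t\frac{r(X(t))}{r_0},$$
where the infimum is over $\theta$-feasible paths from $X^0$ to a solution. Let $B_n(L,\theta)$ be its supremum over all $X^0$ and all monotone $L$-Lipschitz $F$ for which a solution exists. Let $B_n^\nabla(L)$ be the supremum of $b_0$ when $F$ is also the gradient of a strongly convex function. Put
$$\Psi(L,\theta):=\min_{u>0}\Big[u^2+L^2\Big(\frac1{2u}-\theta\Big)_+^2\Big]^{1/2}.\tag{3}$$
Our main result is
$$|B_n(L,\theta)-\Psi(L,\theta)|\le3\qquad(n\ge3,\ L\ge1,\ \theta\ge0).\tag{4}$$
Directly from (3),
$$\Psi(L,0)=\sqrt L,\qquad \Psi(L,\theta)\le\min\Big\{\sqrt L,\frac1{2\theta}\Big\},\qquad\lim_{L\to\infty}\Psi(L,\theta)=\frac1{2\theta}.$$
Thus exact feasibility costs a factor of about $\sqrt L$. A tolerance $\theta>0$ caps the cost at about $1/(2\theta)$, whatever $L$ is. We also prove that $B^\nabla_n(L)$ has order $L^{1/4}$ for $n\ge2$.

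The closest earlier estimate that we know comes from the classical error bound for strongly monotone problems with solution $X^*$ [7, Theorem 2.3.3],
$$\|X-X^*\|\le\frac{1+L}{m}\,r(X).\tag{5}$$
Along the segment from $X^0$ to $X^*$ it gives $b_0\le(1+L)(2+L)/m$. Our upper bounds involve neither $m$ nor $n$. In the other direction, Cai, Oikonomou and Zheng [8] observed that the natural residual need not decrease along extragradient iterates. Their observation concerns one method, and we know of no earlier lower bound for all feasible paths.

Section 2 constructs a path and checks that it is well defined. Section 3 proves the upper and lower bounds. Section 4 treats discrete iterations, including the method of [1], and Section 5 concludes.

## 2. The Path

In this section $F$ is monotone and $L$-Lipschitz, $X^*$ is a solution, and $X^0\succeq0$ has residual $r_0>0$. For a strongly monotone Lipschitz mapping $G$, let $\operatorname{sol}_G(P,Q)$ denote the matrix $X$ for which $(X-P,\,G(X)-Q)$ is complementary.

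The construction uses two standard devices, shifting the problem and Tikhonov regularization. The new ingredient is the choice of shift in (S1).

**Construction 1** (shifted-cone path).

**(S0)** Choose $u,\nu>0$. Set $R:=N(X^0,F(X^0))$, $W^0:=F(X^0)-R$ and $F_\nu(X):=F(X)+\nu(X-X^0)$.

**(S1)** Choose $A,T\in S^n$, independent of $\nu$, such that $(X^0-A,\,W^0)$ is complementary and
$$A+T\succeq0,\qquad\|A\|\le\sqrt{1+u^2}\;r_0,\qquad\|T\|\le\frac{r_0}{2u}.\tag{6}$$

**(S2)** Put $X(\lambda):=\operatorname{sol}_{F_\nu}(\lambda A,\lambda R)$. As $\lambda$ decreases from $1$ to $0$, follow the projection $\hat X(\lambda)$ of $X(\lambda)$ onto the closed convex set $\{X:\operatorname{dist}(X,S^n_+)\le\theta r_0\}$.

**(S3)** Follow $\operatorname{sol}_{F_{\nu'}}(0,0)$ as $\nu'$ decreases from $\nu$ to $0$.

The curve in (S3) is the Tikhonov curve. It is continuous and converges to the solution of SDCP($F$) nearest to $X^0$ [9, Chapter 23].

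We first record two standard lemmas. Both use the fact that any two complementary pairs satisfy
$$\langle Z-\tilde Z,\,W-\tilde W\rangle\le0.\tag{7}$$

**Lemma 2.**

(i) *$\|N(X,Y)-N(\tilde X,\tilde Y)\|^2\le\|X-\tilde X\|^2+\|Y-\tilde Y\|^2$.*

(ii) *If $X,Y\succeq0$, then $\|N(X,Y)\|^2\le\langle X,Y\rangle$.*

*Proof.* (i) Put $U=X-\tilde X$, $V=Y-\tilde Y$ and $D=N(X,Y)-N(\tilde X,\tilde Y)$. By (1) and (7),
$$0\ge2\langle U-D,V-D\rangle=\|U+V-D\|^2+\|D\|^2-\|U\|^2-\|V\|^2.$$

(ii) Put $D=N(X,Y)$. By (1), $\langle X,Y\rangle=\|D\|^2+\langle Y,X-D\rangle+\langle X,Y-D\rangle$, and the last two terms are nonnegative. ∎

**Lemma 3.** *If $G$ is strongly monotone and Lipschitz, then $\operatorname{sol}_G(P,Q)$ exists, is unique, and is continuous in $(P,Q)$.*

*Proof.* The matrix $X-P$ must solve the SDCP for the strongly monotone mapping $U\mapsto G(U+P)-Q$. This problem has exactly one solution [7, Theorem 2.3.3]. Let $m$ and $L_G$ be the modulus and Lipschitz constant of $G$. For two choices of $(P,Q)$, (7) gives
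$$m\|\Delta X\|^2\le\big(L_G\|\Delta P\|+\|\Delta Q\|\big)\|\Delta X\|+\|\Delta P\|\,\|\Delta Q\|,$$
which implies continuity. ∎

Next we show that (S1) can always be carried out.

**Lemma 4.** *For every $u>0$ there are matrices $A,T$ as in (S1).*

*Proof.* The pair $(X^0-R,W^0)$ is complementary. In a suitable orthonormal basis, therefore, $X^0-R=\operatorname{diag}(Z_1,0)$ and $W^0=\operatorname{diag}(0,W_2)$, where one block may be empty. In this basis,
$$X^0=\begin{pmatrix}X_1&C\\C^T&X_2\end{pmatrix},\qquad R=\begin{pmatrix}R_1&C\\C^T&X_2\end{pmatrix},\qquad 2\|C\|^2+\|X_2\|^2\le r_0^2.$$
Put $s=\sqrt2\,u$, $T_2=(C^TC)^{1/2}/s$, $H=X_2+T_2\succeq0$ and $A_1=CH^\dagger C^T$, where $H^\dagger$ is the pseudoinverse. The range of $C^T$ lies in that of $H$. Hence the Schur complement criterion [10] says that, for symmetric $J$,
$$\begin{pmatrix}J&C\\C^T&H\end{pmatrix}\succeq0\iff J\succeq A_1.\tag{8}$$

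The left side holds for $J=X_1$, because $X^0\succeq0$. It also holds for $J=s(CC^T)^{1/2}$. Indeed, a singular value decomposition of $C$ verifies this with $T_2$ in place of $H$, and $H\succeq T_2$. Consequently $A_1\preceq X_1$ and $0\preceq A_1\preceq s(CC^T)^{1/2}$. The latter gives $\|A_1\|\le s\|C\|\le ur_0$.

Define
$$A=\begin{pmatrix}A_1&C\\C^T&X_2\end{pmatrix},\qquad T=\begin{pmatrix}0&0\\0&T_2\end{pmatrix}.$$
Then $X^0-A=\operatorname{diag}(X_1-A_1,0)$ is complementary to $W^0$, and $A+T\succeq0$ by (8). Finally, $\|A\|^2\le(u^2+1)r_0^2$ and $\|T\|=\|C\|/s\le r_0/(2u)$. ∎

By (S1) and uniqueness, $X(1)=X^0$. Both $X(1)$ and $X(0)$ are positive semidefinite, so the projection in (S2) fixes them. Construction 1 therefore gives a $\theta$-feasible path from $X^0$ to a solution. It remains to control the regularization term.

**Lemma 5.** *We have $\|X(0)-X^0\|\le\|X^*-X^0\|$. Moreover, $\nu\|X(\lambda)-X^0\|\to0$ as $\nu\downarrow0$, uniformly in $\lambda\in[0,1]$.*

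*Proof.* Write $X=X(\lambda)$, $W=F_\nu(X)-\lambda R$ and $W^*=F(X^*)$. Apply (7) to $(X-\lambda A,W)$, first with $(X^*,W^*)$ and then with $(X^0-A,W^0)$. By monotonicity of $F$,
$$\begin{aligned}\nu\langle X-X^0,X-X^*\rangle&\le\lambda\big(\langle R,X-X^*\rangle+\langle A,W-W^*\rangle\big),\\ \nu\|X-X^0\|^2&\le-(1-\lambda)\big(\langle R,X-X^0\rangle+\langle A,W-W^0\rangle\big).\end{aligned}$$
The first inequality with $\lambda=0$ proves the first assertion.

Now add the inequalities with weights $1-\lambda$ and $\lambda$. The matrices $X$ and $W$ cancel on the right, and we obtain
$$\nu\|X-X^0\|^2\le\nu\|X-X^0\|\,\|X^0-X^*\|+K,$$
where $K=|\langle R,X^0-X^*\rangle+\langle A,W^0-W^*\rangle|$. Thus $d=\nu\|X-X^0\|$ satisfies $d^2\le\nu\|X^0-X^*\|d+\nu K$, which proves the second assertion. ∎

## 3. Barrier Analysis

We begin with the upper bound, which holds in every dimension.

**Theorem 6.** *Let $L\ge1$ and $\theta\ge0$. Let $F$ be monotone and $L$-Lipschitz, and suppose that SDCP($F$) is solvable. Then every $X^0\succeq0$ with $r_0>0$ is joined to a solution by a $\theta$-feasible path on which $r\le(\Psi(L,\theta)+3)\,r_0$.*

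*Proof.* Use Construction 1 with a minimizer $u$ of (3). Write $\Psi=\Psi(L,\theta)$ and $e=(1/(2u)-\theta)_+$. Since $Le\le\Psi\le\sqrt L$, we have $e\le1$. The matrix
$$X(\lambda)+\lambda T=(X(\lambda)-\lambda A)+\lambda(A+T)$$
is positive semidefinite. Hence $X(\lambda)$ is within $r_0/(2u)$ of $S^n_+$, and $\|\hat X(\lambda)-X(\lambda)\|\le er_0$.

Compare $(\hat X(\lambda),F(\hat X(\lambda)))$ with the complementary pair $(X(\lambda)-\lambda A,\,F_\nu(X(\lambda))-\lambda R)$, at which $N$ vanishes. Lemma 2(i), (6) and the triangle inequality in $\mathbb R^2$ give
$$\begin{aligned}r(\hat X(\lambda))&\le r_0\big[(u+1+e)^2+(Le+1)^2\big]^{1/2}+\nu\|X(\lambda)-X^0\|\\&\le(\Psi+\sqrt5)\,r_0+\nu\|X(\lambda)-X^0\|.\end{aligned}$$
On the curve in (S3), Lemmas 2(i) and 5 give $r\le\nu\|X^*-X^0\|$. By Lemma 5, a sufficiently small $\nu$ yields the claim. ∎

For the lower bounds we make one diagonal entry of $F$ very large, which simplifies the residual. Let $G$ be affine and monotone, let $E=\operatorname{diag}(0,\dots,0,1)$, and put
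$$F^c(X):=G(X)+cE+X/c\qquad(c>0).\tag{9}$$
This mapping is strongly monotone. Denote its residual by $r_c$. For a matrix $X$, let $X'$ be obtained by deleting the last row and column.

**Lemma 7.** *As $c\to\infty$, $r_c$ converges uniformly on compact sets to the function $r_\infty\ge0$ given by*
$$r_\infty(X)^2=\|N(X',G(X)')\|^2+X_{nn}^2+2\sum_{i<n}X_{in}^2.$$

*Proof.* Since $r_\infty$ is continuous, it suffices to show that $r_{c_j}(X_j)\to r_\infty(X)$ whenever $c_j\to\infty$ and $X_j\to X$. As $N(0,c_jE)=0$, Lemma 2(i) shows that the matrices $R_j=N(X_j,F^{c_j}(X_j))$ are bounded.

Consider any subsequence along which $R_j$ converges, say to $\bar R$. Put $Z_j=X_j-R_j$ and $V_j=F^{c_j}(X_j)-R_j-c_jE$. Their limits are $Z=X-\bar R$ and $V=G(X)-\bar R$. By (1),
$$Z_j\succeq0,\qquad V_j+c_jE\succeq0,\qquad Z_j(V_j+c_jE)=0.$$
Dividing the equation by $c_j$ gives $ZE=0$, so $\bar R$ and $X$ have the same last row and column. Taking limits in the leading blocks gives $Z',V'\succeq0$ and $Z'V'=(ZV)'=0$. Hence $\bar R'=N(X',G(X)')$ by (1), and $\|\bar R\|=r_\infty(X)$. ∎

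The next lemma transfers a barrier from $r_\infty$ to $r_c$.

**Lemma 8.** *Let $\tau\ge0$, $b>0$ and $X^0\succeq0$. Let $g$ be an affine function with $g(X^0)>0$, and put $\Omega=\{X\succeq-\tau I:\ g(X)\ge0\}$. Suppose that*

(a) *$r_\infty>0$ on $\Omega$;*

(b) *$\{X\in\Omega:r_\infty(X)\le b\}$ is bounded;*

(c) *$r_\infty\ge b$ on $\Omega\cap\{g=0\}$.*

*Then, for each $b'<b$ and all large $c$, every path in $\{X\succeq-\tau I\}$ from $X^0$ to the solution of SDCP($F^c$) contains a point with $r_c>b'$.*

*Proof.* Choose a closed ball whose interior contains $X^0$ and the set in (b). Let $\Omega_1$ be its intersection with $\Omega$. By (a) and Lemma 7, for large $c$ the compact set $\Omega_1$ contains no solution, so the path leaves it. At its first exit point, either $g=0$ or the path is on the boundary of the ball. In both cases $r_\infty\ge b$. Uniform convergence on $\Omega_1$ finishes the proof. ∎

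When $L\ge1$, a lower bound for order $k$ extends to every order $n>k$. To see this, let the new mapping act as $F$ on the leading $k\times k$ block and as the identity on all other entries, and start from $\operatorname{diag}(X^0,0)$. The squared residual is that of the leading block plus the sum of squares of the other entries. The leading block of a $\theta$-feasible path is again $\theta$-feasible, so the barrier does not decrease. The extension is $L$-Lipschitz, and it is affine, strongly monotone or a gradient whenever $F$ is.

We can now prove (4). In the example below, every path must pass through a point where an off-diagonal entry $\xi$ is still close to its initial value. Semidefiniteness then forces $xh\ge\xi^2$ for two diagonal entries $x,h$. The residual counts $x$ with weight $1$ and $h$ with weight about $L$.

**Theorem 9.** *For $n\ge3$, $L\ge1$ and $\theta\ge0$,*
$$\Psi(L,\theta)-3\le B_n(L,\theta)\le\Psi(L,\theta)+3.$$
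*The lower bound holds even when $F$ is restricted to strongly monotone affine mappings.*

*Proof.* The upper bound is Theorem 6. For the lower bound we may take $n=3$. Every barrier is at least $1$, so we may also assume $\Psi:=\Psi(L,\theta)>4$. Then $L>16$ and $\theta<1/8$.

*The example.* Let $\alpha>0$ be small and put $\ell=L-2\alpha^2$. Write $x=X_{11}$, $w=X_{22}$, $h=X_{33}$ and $\xi=X_{13}$. Define
$$G(X)=\begin{pmatrix}\sigma&X_{12}&\ell x/\sqrt2\\X_{12}&y&X_{23}\\\ell x/\sqrt2&X_{23}&\ell w\end{pmatrix},\qquad X^0=\begin{pmatrix}1/\alpha&0&1\\0&0&0\\1&0&\alpha\end{pmatrix},$$
where
$$\sigma=\sqrt2\,\ell(1-\xi)+\alpha^2w,\qquad y=-\ell(h-\alpha)-\alpha^2(x-1/\alpha).$$

In the orthonormal coordinates $(x,\sqrt2\xi,w,h)$, the linear part of $G$ is the sum of two skew-symmetric matrices of norms $\ell$ and $\alpha^2$. On the remaining coordinates it is the identity. Thus $G$ is monotone and $(L-\alpha^2)$-Lipschitz, and the mapping $F^c$ in (9) is $L$-Lipschitz for large $c$.

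Since $X'-G(X)'$ is diagonal,
$$r_\infty(X)^2=\min\{x,\sigma\}^2+\min\{w,y\}^2+h^2+2\big(\xi^2+X_{12}^2+X_{23}^2\big).\tag{10}$$
In particular, $r_\infty(X^0)=\sqrt{2+\alpha^2}$. Put $\tau=\sqrt2\,\theta+\alpha$. Then $\theta r_c(X^0)<\tau$ for large $c$, so every $\theta$-feasible path satisfies $X\succeq-\tau I$. We apply Lemma 8 with $g=\sqrt{2L}-\sigma$.

*Conditions (a) and (b).* On $\Omega$ we have $x,w\ge-\tau$ and $\sigma\le\sqrt{2L}$. Hence
$$\xi\ge\kappa:=1-\frac{\sqrt{2L}+\alpha^2\tau}{\sqrt2\,\ell}.$$
As $\alpha\to0$, $\kappa\to1-L^{-1/2}>0$. So (a) holds for small $\alpha$.

A bound on $r_\infty$ bounds $h,\xi,X_{12},X_{23}$, and it bounds $y$ from below. The lower bound on $y$ bounds $x$ from above, and $\sigma\le\sqrt{2L}$ bounds $w$ from above. Thus (b) holds for every $b$.

*Condition (c).* Put $\omega=2\ell\alpha+\alpha^2\tau+\alpha$ and
$$b=\sqrt2\,\min\{\kappa^2,\ell/L\}\,\Psi-\tau-\omega,$$
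which is positive for small $\alpha$. Let $X\in\Omega$ with $\sigma=\sqrt{2L}$. If $x\ge\sigma$, then $r_\infty\ge\sqrt{2L}\ge\sqrt2\,\Psi\ge b$.

Suppose instead that $x<\sigma$. Then (10) gives $r_\infty^2\ge x^2+(-y)_+^2$. Because $X+\tau I\succeq0$,
$$(x+\tau)(h+\tau)\ge\xi^2\ge\kappa^2.$$
Hence $u:=(x+\tau)/(\sqrt2\kappa^2)$ is positive, and $h\ge\sqrt2\,(1/(2u)-\theta)-\alpha$. It follows that
$$|x|+\tau\ge\sqrt2\,\kappa^2u,\qquad(-y)_++\omega\ge\sqrt2\,\ell\Big(\frac1{2u}-\theta\Big)_+.$$
By the triangle inequality in $\mathbb R^2$ and (3), $r_\infty\ge b$.

*Passing to the limit.* Lemmas 7 and 8 give $B_3(L,\theta)\ge b/\sqrt{2+\alpha^2}$. Letting $\alpha\to0$ and using $\Psi\le\sqrt L$, we obtain
$$B_3(L,\theta)\ge(1-L^{-1/2})^2\,\Psi-\theta\ge\Psi-2-\theta>\Psi-3.\qquad∎$$

This example relies on a large skew-symmetric part. For gradient mappings the exponent is halved, but the barrier remains unbounded.

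**Theorem 10.** *For $n\ge2$ and $L\ge1$,*
$$\tfrac13\big(L^{1/4}-1\big)\le B^\nabla_n(L)\le\tfrac34L^{1/4}+2.$$

*Proof. Upper bound.* By the Baillon–Haddad theorem [9, Chapter 18], an $L$-Lipschitz gradient of a convex function satisfies
$$\|F(X)-F(Y)\|^2\le L\,\langle F(X)-F(Y),X-Y\rangle.\tag{11}$$
Take $R,W^0,A,T$ from (S0) and (S1) with $u=L^{1/4}/2$. Since $u\ge1/2$, (6) gives $\|T\|\le L^{-1/4}r_0\le r_0$ and $\|A\|\le(u+2/3)r_0$. Therefore
$$\big(\|A+tT\|^2+r_0^2\big)^{1/2}\le(u+2)r_0\qquad(0\le t\le1).\tag{12}$$

The path has two parts. Put $V=X^0-A$ and
$$P_t=(1-t)X^0+t(A+T)=X^0-tV+tT\succeq0.$$
The first part is $X_t=\operatorname{sol}_F(P_t,R)$, $0\le t\le1$. It starts at $X^0$ and satisfies $X_t\succeq P_t\succeq0$.

Let $U_t=X_t-P_t$ and $W_t=F(X_t)-R$. The pairs $(U_t,W_t)$ and $(V,W^0)$ are complementary, so (11) gives
$$\frac{\|W_t-W^0\|^2}{L}\le\langle W_t-W^0,\,U_t-tV+tT\rangle\le-t\langle W_t,V\rangle+t\|W_t-W^0\|\,\|T\|.$$
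Completing the square, we get $\langle W_t,V\rangle\le tL\|T\|^2/4$. Hence $Z_t:=U_t+(1-t)V\succeq0$ satisfies
$$\langle Z_t,W_t\rangle\le t(1-t)L\|T\|^2/4\le L\|T\|^2/16.$$
Now $X_t=Z_t+A+tT$ and $F(X_t)=W_t+R$. Both parts of Lemma 2, together with (12), yield
$$r(X_t)\le\tfrac14\sqrt L\,\|T\|+(u+2)r_0\le\big(\tfrac34L^{1/4}+2\big)r_0.$$

The second part is $\operatorname{sol}_F(\lambda(A+T),\lambda R)$, with $\lambda$ decreasing from $1$ to $0$. It lies in $S^n_+$ and ends at the solution. By Lemma 2(i) and (12), its residual is at most $(u+2)r_0$.

*Lower bound.* We may assume $n=2$ and $\delta:=(L^{1/4}-1)/2\ge1$, since the bound is trivial for smaller $\delta$. Define
$$X=\begin{pmatrix}x&\xi\\\xi&h\end{pmatrix},\qquad X^0=\begin{pmatrix}2\delta&1\\1&1/(2\delta)\end{pmatrix},\qquad M=\begin{pmatrix}1&-4\delta\\-4\delta&4\delta^2\end{pmatrix},$$
and $G(X)=\sigma M$, where
$$\sigma=\langle M,X-X^0\rangle=x-8\delta\xi+4\delta^2h+4\delta.$$
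We have $\|M\|^2=1+32\delta^2+16\delta^4<(2\delta+1)^4=L$. So for large $c$, $F^c$ is the $L$-Lipschitz gradient of a strongly convex quadratic. Here
$$r_\infty^2=\min\{x,\sigma\}^2+2\xi^2+h^2,\qquad r_\infty(X^0)\le\tfrac32.$$

Apply Lemma 8 with $\tau=0$, $g=x-\delta$ and $b=\delta$. If $\xi=h=0$, then $\min\{x,\sigma\}=x$, which gives (a). If $\xi$ and $h$ are bounded, then so is $\sigma-x$, which gives (b). If $x=\delta$ and $X\succeq0$, then $h\ge\xi^2/\delta$. Hence $\sigma\ge\delta+4\delta(\xi-1)^2\ge\delta$, which gives (c). Therefore $B^\nabla_2(L)\ge2\delta/3$. ∎

**Remark 11.** On the nonnegative orthant, the barrier equals $1$ for every strongly monotone Lipschitz mapping $F$. Given $x^0\ge0$, put $R=\min\{x^0,F(x^0)\}$ componentwise. Follow the solution of $\min\{x-\lambda R_+,\,F(x)-\lambda R\}=0$ from $\lambda=1$ to $\lambda=0$. This path is continuous by the proof of Lemma 3, starts at $x^0$, and stays nonnegative. The $i$th component of its residual equals $\lambda R_i$ if $R_i\ge0$, and lies in $[\lambda R_i,0]$ otherwise.

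## 4. Consequences for Iterative Methods

### 4.1. An explicit example

An iterative method might jump over a thin barrier. The following problem has a thick barrier and modulus of strong monotonicity $1$. For $p\ge3$, define on $S^2$
$$F(X)=X+\begin{pmatrix}3+p^2X_{22}&2p\\2p&p^2(2-X_{11})\end{pmatrix}.\tag{13}$$
Its linear part is the identity plus a skew-symmetric operator, so $m=1$ and $L=\sqrt{1+p^4}$. Since $F(0)\succ0$, the unique solution is $X^*=0$. Put
$$\mathcal U=\{X\succeq0:\ X_{11}>1/2,\ r(X)<3/p\}.$$

**Theorem 12.** *For the mapping (13), $\mathcal U$ is a neighborhood of $\operatorname{diag}(1,0)$ in $S^2_+$, and $b_0(F,X^0)\ge p/12$ for every $X^0\in\mathcal U$. Moreover, let $\{X^k\}\subset S^2_+$ start in $\mathcal U$ and satisfy*
$$r(X^k)\le\frac p{12}\,r(X^0),\qquad\|X^{k+1}-X^k\|\le\frac p{12}\,r(X^0)\qquad\text{for all }k.\tag{14}$$
*Then the sequence is bounded and none of its accumulation points is a solution.*

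*Proof.* Let $\bar X=\operatorname{diag}(1,0)$. Then $F(\bar X)=vv^T$ with $v=(2,p)^T$. Let $z$ be a unit vector orthogonal to $v$, and put $Z=z_1^2\,zz^T$. The pair $(Z,F(\bar X))$ is complementary, so Lemma 2(i) gives
$$r(\bar X)^2\le\|\bar X-Z\|^2=1-z_1^4\le2z_2^2=\frac8{p^2+4}<\frac9{p^2}.$$
This proves the first assertion.

Next we claim that
$$X\succeq0,\quad\tfrac14\le X_{11}\le\tfrac12\quad\Longrightarrow\quad r(X)\ge\tfrac14.\tag{15}$$
For such $X$,
$$F(X)\succeq\begin{pmatrix}3&2p\\2p&3p^2/2\end{pmatrix}\succeq\tfrac14I,$$
because $\frac{11}4\big(\frac32p^2-\frac14\big)\ge4p^2$ when $p\ge3$. If $D=N(X,F(X))$ had norm less than $1/4$, then $F(X)-D\succ0$. By (1) this would force $D=X$, contradicting $X_{11}\ge1/4$.

Every path in $S^2_+$ from $\mathcal U$ to $0$ meets the strip in (15), so $b_0\ge p/12$. Under (14), all residuals and all step lengths are less than $1/4$. The sequence can therefore neither enter the strip nor cross it, and $X^k_{11}>1/2$ for all $k$. It is bounded by (5). ∎

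Taking $p=(L^2-1)^{1/4}$ gives $B_2(L,0)\ge\sqrt L/13$ for $L\ge10$; for $1\le L<10$ this inequality is trivial. With Theorem 6, the order $\sqrt L$ is thus also sharp for $n=2$.

### 4.2. The trust-region-type method

We need only the following features of Algorithm 1 of [1].

* The trial step minimizes $\frac12c_k\|\Delta X\|^2+\|\Phi_{\mu_k}(X^k)+D\Phi_{\mu_k}(X^k)\Delta X\|^2$ subject to $X^k+\Delta X\succeq0$, where $c_k\ge c_{\min}>0$.
* The step is either rejected or taken, and it is taken only if $\|\Phi_{\mu_k}\|$ does not increase.
* The sequence $\mu_k$ is nonincreasing, and $\mu_0$ is a constant multiple of $\beta_0^2$, where $\beta_0=\|\Phi_0(X^0)\|$.

**Corollary 13.** *Fix the parameters of that algorithm. For all sufficiently large $p$ and every $X^0\in\mathcal U$, its iterates on problem (13) are bounded, and none of their accumulation points is a solution.*

*Proof.* By (2), $\beta_0\le4r_0<12/p$. Hence $\mu_0\le\beta_0/4$ for large $p$. For $n=2$, diagonalizing $X^2+F(X)^2$ shows that $\|\Phi_\mu(X)-\Phi_{\mu'}(X)\|\le2|\mu-\mu'|$. Therefore $\|\Phi_{\mu_k}(X^k)\|+2\mu_k$ is nonincreasing, and
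$$\|\Phi_0(X^k)\|\le\|\Phi_{\mu_k}(X^k)\|+2\mu_k\le\beta_0+4\mu_0\le8r_0.$$
By (2), $r(X^k)\le16r_0$. Comparing the trial step with $\Delta X=0$ gives
$$\|X^{k+1}-X^k\|\le\sqrt{2/c_{\min}}\;\|\Phi_{\mu_k}(X^k)\|\le8\sqrt{2/c_{\min}}\;r_0.$$
Thus (14) holds for large $p$, and Theorem 12 applies. ∎

Theorem 11 and Corollary 12 of [1] assume that the monotone mapping $F$ is a $P_0$ function, a term not defined there. Corollary 13 contradicts both statements under any definition that includes strongly monotone affine mappings. Since $\mathcal U$ contains positive definite matrices, an interior starting point does not prevent the failure.

## 5. Conclusion

Table 1 lists the worst-case rise in the natural residual along the best path to a solution. All problems are assumed solvable, and all mappings are $L$-Lipschitz with $L\ge1$.

**Table 1.** Worst-case barriers.

| Constraint on the path | Mappings | Lower bound | Upper bound |
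|---|---|---|---|
| Nonnegative orthant | strongly monotone | $1$ | $1$ |
| $S^n_+$, $n\ge2$ | gradients of strongly convex functions | $(L^{1/4}-1)/3$ | $\frac34L^{1/4}+2$ |
| $S^2_+$ | monotone | $\sqrt L/13$ | $\sqrt L+3$ |
| $S^n_+$, $n\ge3$ | monotone | $\sqrt L-3$ | $\sqrt L+3$ |
| Within $\theta r_0$ of $S^n_+$, $n\ge3$ | monotone | $\Psi(L,\theta)-3$ | $\Psi(L,\theta)+3$ |

By (2), the same orders hold for the Fischer–Burmeister residual. The upper bounds assert the existence of paths and do not provide an efficient algorithm. We leave open the design of a trust-region method that attains them, as well as the leading constants for $n=2$ and for gradient mappings.
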